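\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{A short convergence proof for\\ core-periphery detection in hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear spectral method of Tudisco and Higham ranks the nodes of a hypergraph by maximizing a sum of $q$-norms over the unit $p$-sphere. Their main theorem states that, for $p>q>1$, there is a unique positive maximizer, and that a power-type iteration converges to it from any positive vector with rate $(q-1)/(p-1)$. We give a short, self-contained proof, based on Jensen's inequality and one inequality in a single real variable. It needs no Jacobian estimate and no fixed point theorem. We also show that the rate is sharp, and that the Thompson metric contraction used in the original argument fails in general. The new proof therefore closes a gap as well.
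\end{abstract}

\section{Introduction}

Many networks have a core of nodes that take part in most interactions, and a periphery whose members seldom interact without the core \cite{BE}. For graphs, Tudisco and Higham \cite{TH19} measured closeness to the core by a score vector that solves a nonconvex optimization problem. In \cite{TH22} they extended this construction to hypergraphs, where an interaction may involve any number of nodes.

The guarantee behind their method is \cite[Theorem~4.1]{TH22}: the score is well defined, and a cheap iteration finds it at a linear rate that depends only on two exponents $p>q>1$. The argument given there estimates the Jacobian of the iteration in order to obtain a contraction in the Thompson metric. Here we instead measure the error by a weighted average over the nodes. One step of the iteration then becomes a power mean, and Jensen's inequality controls it in one line. Error measures of this kind are familiar from information theory \cite{Arimoto} and market dynamics \cite{Zhang}.

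We set up notation and explain the idea in \S\ref{sec:mot}, and state the theorem in \S\ref{sec:thm}. Earlier work is discussed in \S\ref{sec:comp}. Two examples follow in \S\ref{sec:ex}, and \S\ref{sec:conc} concludes. The whole proof is in Appendix~\ref{app}.

This note provides
\begin{itemize}
\item an elementary proof of the theorem for all $p>q>1$, with the stated rate and no connectivity assumption (Theorem~\ref{thm:main}),
\item examples showing that the rate is optimal (\S\ref{sec:sharp}) and that a step can increase the Thompson distance to the solution (\S\ref{sec:expand}).
\end{itemize}

\section{Motivation}\label{sec:mot}

Let $H=(V,E)$ be a hypergraph on $V=\{1,\dots,n\}$ whose hyperedges are nonempty and have weights $\xi(e)>0$. We assume that each node lies in some hyperedge. This is implicit in \cite{TH22} and necessary for positivity, since every maximizer of the problem below vanishes at an isolated node. Write $B$ for the node-by-hyperedge incidence matrix, $\Xi$ for the diagonal matrix of weights, and $x|_e$ for the subvector $(x_i)_{i\in e}$. Powers, quotients, logarithms and the relations $\succeq$, $\succ$ act entrywise.

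The core score is defined by
\begin{equation}\label{eq:opt}
\max\{f(x):x\succeq0,\ \|x\|_p=1\},\qquad f(x)=\sum_{e\in E}\xi(e)\,\|x|_e\|_q .
\end{equation}
At $x\succ0$ the gradient of $f$ is $F(x)=\Diag(x)^{q-1}B\,\Xi\,(B^\top x^q)^{1/q-1}$, that is,
\begin{equation}\label{eq:F}
F(x)_i=\sum_{e\ni i}\xi(e)\Big(\frac{x_i}{\|x|_e\|_q}\Big)^{q-1}.
\end{equation}
The scheme of \cite{TH22} is $y\gets F(x)$, $x\gets(y/\|y\|_{p^*})^{1/(p-1)}$, with $p^*=p/(p-1)$. Equivalently,
\begin{equation}\label{eq:iter}
x^{(k+1)}=\frac{T(x^{(k)})}{\|T(x^{(k)})\|_p},\qquad T(x)=F(x)^{1/(p-1)} .
\end{equation}
Throughout, we put
\[
\theta=\frac{q-1}{p-1}.
\]

Informally, \eqref{eq:F} says that a step does two things to the logarithmic error. It subtracts a local average, and then it multiplies by $\theta$. Subtracting an average can nearly double a maximum norm, but it does not increase a mean square. We therefore use a nonlinear version of the mean square, and treat the two operations separately.

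\section{Global convergence via Jensen's inequality}\label{sec:thm}

Let $d(x,y)=\|\ln x-\ln y\|_\infty$ be the Thompson distance. If $x$ and $y$ have entries in $(0,1]$, then $\|x-y\|_\infty\le d(x,y)$. Thus the bound below gives the same rate in every norm.

\begin{theorem}[stated in \cite{TH22}]\label{thm:main}
Let $p>q>1$. Problem \eqref{eq:opt} has exactly one maximizer $x^\star$, and $x^\star\succ0$. For each $x^{(0)}\succ0$ there is a constant $C$ such that the iterates \eqref{eq:iter} satisfy
\[
d(x^{(k)},x^\star)\le C\,\theta^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The proof in Appendix~\ref{app} gives an explicit $C$. It also gives a measure of the error that shrinks by the factor $\theta$ at every step. The characterization of the core score as a nonlinear eigenvector follows at once.

\begin{corollary}
If $x\succ0$, $\|x\|_p=1$ and $F(x)=\lambda x^{p-1}$ for some $\lambda$, then $x=x^\star$.
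\end{corollary}

\begin{proof}
The sequence \eqref{eq:iter} started at $x$ is constant, and it converges to $x^\star$.
\end{proof}

\section{Comparison with earlier arguments}\label{sec:comp}

The argument in \cite[Appendix~A]{TH22} follows the one for graphs in \cite{TH19}. It aims to show that the map in \eqref{eq:iter} has Lipschitz constant $\theta$ with respect to $d$. To do so, it treats all the numbers $\partial_jF(x)_i/F(x)_i$ as nonnegative. By \eqref{eq:F}, however, they are negative whenever $i\ne j$ share a hyperedge, and \S\ref{sec:expand} shows that the Lipschitz bound itself is false. These comments refer to the February 2022 arXiv version.

Related global results cover a smaller range of exponents. As explained in \cite{TH22}, the theory in \cite{TH21} applies to a related iteration when $H$ is connected and $p\ge2q-1$. The global convergence theorems for multiplex and multilayer networks \cite{BST,BT} have hypotheses that force $2\theta<1$. Neither range includes the values $q=10$, $p=11$ used in the experiments of \cite{TH22}.

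Our error measure is a relative entropy between unnormalized vectors. Using relative entropy to the solution as a Lyapunov function is an old idea \cite{Arimoto}. The closest precedent we know is Zhang's proof of linear convergence for proportional response dynamics in Fisher markets \cite{Zhang}, together with the mirror descent analyses in \cite{BDX,CCT}. Chu and Li \cite{CL} recently gave a mirror descent framework for multiplicative gradient methods. The scheme \eqref{eq:iter} has multiplicative gradient form in the variables $x_i^p$, but we have not examined what their framework yields for it.

Relative entropy is locally quadratic in the error. Showing that it decreases by the factor $\theta$ would thus give only $d(x^{(k)},x^\star)=O(\theta^{k/2})$. One could then add a local spectral analysis, of the kind carried out on the Euclidean sphere in \cite{KKK}. We avoid that second stage by keeping $\theta$ inside the argument of the Lyapunov function; see \eqref{eq:key} and \eqref{eq:scale}.

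Three smaller devices are also known. Perturbing a zero entry to prove positivity appears in \cite[Lemma~4.1]{TH19}; here we also account for the change in the norm. Analysing unnormalized iterates, at the cost of a constant factor in $d$, is done for example in \cite{CTL}. The scalar inequality behind \eqref{eq:scale} is an instance of the monotone form of l'H\^opital's rule. We prove all three directly, and the proof uses no result from the references.

\section{Examples}\label{sec:ex}

In both examples each node lies in exactly one hyperedge $e$, of weight $1$, so that
\begin{equation}\label{eq:disj}
T(x)_i=\big(x_i/\|x|_e\|_q\big)^\theta .
\end{equation}
By symmetry and uniqueness, $x^\star$ is a constant vector.

\subsection{One hyperedge}\label{sec:sharp}

Let $E=\{V\}$ with $n\ge2$. By \eqref{eq:disj}, each step multiplies $\ln(x_1/x_2)$ by $\theta$. Hence
\[
d(x^{(k)},x^\star)\ge\tfrac12\,\theta^k\,\big|\ln(x^{(0)}_1/x^{(0)}_2)\big| ,
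\]
and the rate in Theorem~\ref{thm:main} cannot be improved for any $p>q>1$.

\subsection{Two hyperedges}\label{sec:expand}

Take two disjoint hyperedges of size $N\ge3$. Let $w$ equal $(1,-1,\dots,-1)$ on the first and $(-1,1,\dots,1)$ on the second. Let $\bar w_i$ be the mean of $w$ over the hyperedge containing $i$. Start from $x^{(0)}=\exp(\varepsilon w)/\|\exp(\varepsilon w)\|_p$. Both $w$ and $w-\bar w$ sum to zero, so normalization has no first-order effect, and \eqref{eq:disj} gives
\[
\ln(x^{(0)}/x^\star)=\varepsilon w+O(\varepsilon^2),\qquad
\ln(x^{(1)}/x^\star)=\theta\varepsilon(w-\bar w)+O(\varepsilon^2).
\]
Since $\|w\|_\infty=1$ and $\|w-\bar w\|_\infty=2-2/N$,
\[
\lim_{\varepsilon\to0}\frac{d(x^{(1)},x^\star)}{d(x^{(0)},x^\star)}=\Big(2-\frac2N\Big)\theta>\theta .
\]
For $q=10$, $p=11$ and $N=3$ the limit is $6/5$. Whenever $q<p<2q-1$, it exceeds $1$ for large $N$.

\section{Conclusion}\label{sec:conc}

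The guarantee stated by Tudisco and Higham holds in full. In summary,
\begin{itemize}
\item the iteration need not contract the largest logarithmic error,
\item an averaged error is controlled directly by Jensen's inequality, and this yields uniqueness, global convergence and the sharp rate together.
\end{itemize}

\appendix
\section{Proof of the main theorem}\label{app}

By compactness, \eqref{eq:opt} has a maximizer. Let $x^\star$ be any one.

\paragraph{Positivity.}
Suppose that $x^\star_i=0$. Choose $e\ni i$ and put $a=\|x^\star|_e\|_q^q$. For $0<t\le1$, let $x$ be $x^\star$ with its $i$th entry raised to $t^{1/q}$. No term of $f$ decreases, and $f(x)\le f(x^\star)\|x\|_p\le f(x^\star)(1+t^{p/q})$ by homogeneity. Therefore
\[
\xi(e)\big((a+t)^{1/q}-a^{1/q}\big)\le f(x)-f(x^\star)\le f(x^\star)\,t^{p/q}.
\]
By concavity, the left side is at least $t$ times its positive value at $t=1$. As $p>q$, this is impossible for small $t$. Hence $x^\star\succ0$.

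The Lagrange condition now gives $F(x^\star)=\lambda(x^\star)^{p-1}$, with $\lambda>0$. Dividing all weights by $\lambda$ changes neither the maximizers nor the iterates, so we take $\lambda=1$. Define
\[
h(x)=q\ln(x/x^\star),\qquad \varphi(t)=\exp(t)-1-t\ge0,\qquad
\Phi(h)=\sum_{i}(x^\star_i)^p\,\varphi(h_i).
\]

\paragraph{Averaging.}
We claim that, for every $x\succ0$,
\begin{equation}\label{eq:key}
\Phi\big(h(T(x))/\theta\big)\le\Phi\big(h(x)\big).
\end{equation}
Choose a random pair $(i,e)$, with $i\in e$, according to the probabilities
\[
\pi_{ie}=\xi(e)\,(x^\star_i)^q\,\|x^\star|_e\|_q^{1-q}.
\]
These sum to $1$, because $\sum_{e\ni i}\pi_{ie}=x^\star_iF(x^\star)_i=(x^\star_i)^p$. In particular, $\Phi(h)=\EE\,\varphi(h_i)$. Put $s=(q-1)/q\in(0,1)$ and
\[
u_i=\Big(\frac{x_i}{x^\star_i}\Big)^q,\qquad
m_e=\EE[u_i\mid e]=\frac{\|x|_e\|_q^q}{\|x^\star|_e\|_q^q},\qquad
v_i=\Big(\EE\big[(u_i/m_e)^s\mid i\big]\Big)^{1/s}.
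\]
Substituting and using \eqref{eq:F}, we find
\[
v_i^s=(x^\star_i)^{1-p}\sum_{e\ni i}\xi(e)\Big(\frac{x_i}{\|x|_e\|_q}\Big)^{q-1}
=\Big(\frac{T(x)_i}{x^\star_i}\Big)^{p-1}.
\]
Thus $\ln v=h(T(x))/\theta$, while $\ln u=h(x)$. By Jensen's inequality, a power mean of order $s\in(0,1)$ lies between the geometric and arithmetic means. That is, $v_i\le\EE[u_i/m_e\mid i]$ and $\ln v_i\ge\EE[\ln(u_i/m_e)\mid i]$. Also $\EE[u_i/m_e]=1$ and $\EE\,m_e=\EE\,u_i$, by the definition of $m_e$. Hence
\[
\Phi(\ln v)\le\EE\Big[\frac{u_i}{m_e}-1-\ln\frac{u_i}{m_e}\Big]
=\EE[\ln m_e-\ln u_i]\le\EE[m_e-1-\ln u_i]=\Phi(\ln u),
\]
which is \eqref{eq:key}.

\paragraph{Scaling.}
Let $\mu=\min_i(x^\star_i)^p$, and for $r>0$ let $K(r)=\{h\in\RR^n:\Phi(h)\le\mu\,\varphi(-r)\}$. We claim that
\begin{equation}\label{eq:scale}
h\in K(r)\quad\Longrightarrow\quad\|h\|_\infty\le r\quad\text{and}\quad\theta h\in K(\theta r).
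\end{equation}
We have $\varphi(-|h_i|)\le\varphi(h_i)\le\varphi(-r)$, and $\varphi$ is strictly decreasing on $(-\infty,0]$. So $|h_i|\le r$.

Next put $c=\varphi(-\theta r)/\varphi(-r)$ and $g(t)=c\,\varphi(t)-\varphi(\theta t)$, so that $g(-r)=g(0)=0$. The derivative $g'(t)=c(\tau-1)-\theta(\tau^\theta-1)$ is a strictly convex function of $\tau=\exp(t)$. It vanishes at $t=0$ and, by Rolle's theorem, at some $b\in(-r,0)$. Hence $g$ increases on $[-r,b]$, decreases on $[b,0]$ and increases on $[0,\infty)$. It follows that $g\ge0$ on $[-r,\infty)$. Applying this to each $h_i$ gives $\Phi(\theta h)\le c\,\Phi(h)\le\mu\,\varphi(-\theta r)$, which proves \eqref{eq:scale}.

\paragraph{Convergence and uniqueness.}
Together, \eqref{eq:key} and \eqref{eq:scale} show that
\begin{equation}\label{eq:step}
h(x)\in K(r)\quad\Longrightarrow\quad h(T(x))\in K(\theta r).
\end{equation}
Let $z^{(k)}=T^k(x^{(0)})$ and $r=1+\Phi(h(x^{(0)}))/\mu$. Since $\varphi(-r)\ge r-1$, we have $h(z^{(0)})\in K(r)$. By induction $h(z^{(k)})\in K(\theta^kr)$, so $d(z^{(k)},x^\star)\le\theta^kr/q$ by \eqref{eq:scale}. Because $\|x^\star\|_p=1$, this also gives $\big|\ln\|z^{(k)}\|_p\big|\le\theta^kr/q$.

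By \eqref{eq:F}, $T$ is unchanged when its argument is multiplied by a positive number. Hence $x^{(k)}=z^{(k)}/\|z^{(k)}\|_p$ for $k\ge1$, and
\[
d(x^{(k)},x^\star)\le\frac{2r}{q}\,\theta^k\qquad\text{for all }k\ge0 .
\]
The maximizer $x^\star$ was arbitrary, and the sequence $x^{(k)}$ does not depend on it. A sequence has at most one limit, so the maximizer is unique. \qed

\medskip
\noindent\emph{Remark.} Let $\rho(x)$ be the infimum of those $r>0$ for which $h(\alpha x)\in K(r)$ for some $\alpha>0$. Then \eqref{eq:step} gives the one-step bound $\rho(x^{(k+1)})\le\theta\rho(x^{(k)})$, and the normalization argument above gives $d(x,x^\star)\le2\rho(x)/q$ whenever $x\succ0$ and $\|x\|_p=1$.

\end{document}
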